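# Online Capacitated Matching with Random Profiles: One Half on Bipartite Graphs, Strictly Less on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Capacitated General Matching with Profiles (OCGMP). Vertices with known capacities arrive in an unknown order that is fixed in advance. Each reveals a profile, drawn independently from a known finite distribution, and the reward of an edge may depend on the profiles of both endpoints. The $1/2$-competitive algorithms for Online General Matching (OGM) assume that rewards revealed at different times are independent, which fails here. We ask whether the ratio $1/2$ survives, and we show that the answer depends on the graph.

Our Online Priority-List Assignment (OPLA) algorithm achieves the optimal ratio $1/2$ on bipartite graphs, with arbitrary capacities and with both sides arriving online and waiting. On general graphs, no algorithm is $0.49997$-competitive, even with unit capacities and a known order. OPLA achieves $0.36$ on general graphs, and the optimal $1/2$ when a profile only determines whether its vertex shows up. A sampled implementation loses $\epsilon$ in these ratios. Its running time is polynomial in the input size, $1/\epsilon$, and the inverse of the smallest profile probability.

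## 1 Introduction

This paper introduces OCGMP, a generalization of OGM in which the vertices themselves are random. In OGM, each arriving vertex reveals the rewards of its edges to earlier vertices, and these edges must be accepted or discarded at once. Ezra et al. (2020) obtained the optimal competitive ratio $1/2$ for unit capacities. Wu, Bao, Liang, and Wang (hereafter Wu et al.) extended it to arbitrary capacities and also treated a knapsack constraint.

Both analyses require rewards revealed at different times to be independent. Yet the dating experiment of Wu et al. computes each realized reward from the biographies and preferences of the two users. A user who turns out to be appealing raises many rewards together, including rewards of edges to users who have not arrived. We therefore consider ***profile-dependent rewards***, which are functions of the random profiles of both endpoints. An important special case is that of ***no-shows***, where each user may independently fail to appear.

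Profiles create three difficulties.

(i) ***Correlated proposals.*** The earlier algorithms propose edges using fresh samples, so proposals are independent of the remaining capacities. A useful proposal must now depend on the neighbors' true profiles, which have already influenced those capacities.

(ii) ***Bunched availability.*** It is not enough for each suitable neighbor to be available half of the time. Such neighbors might be available mostly when there are more of them than the new vertex can use.

(iii) ***Partly used vertices.*** A multi-capacity vertex can change what happens to other vertices and still be available itself.

Rewards that depend on both endpoints have been studied for unit-capacity agents with Poisson or i.i.d. arrivals (Truong and Wang 2019; Dickerson et al. 2018; Arnosti et al. 2026). To our knowledge, they have not been studied for arbitrary independent profiles on capacitated vertices that can all wait. Appendix A compares these lines of work.

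**Our Contribution**

(i) We design OPLA, in which each arriving vertex follows a random priority list. OPLA achieves the optimal ratio $1/2$ on bipartite graphs, for all capacities and profile distributions. The key step is a coverage inequality, proved by adding vertices in decreasing order of capacity.

(ii) We prove that $1/2$ is impossible on general graphs. Profiles thus separate bipartite from general graphs, which have the same optimal ratio under independent rewards.

(iii) We show that OPLA achieves $0.36$ on general graphs, and the optimal $1/2$ on general graphs with no-shows. The latter result holds for arbitrary capacities and contains the $1/2$ guarantee of Wu et al. as a special case.

## 2 The OCGMP Problem

### 2.1 Problem Formulation

Let $G=(V,E)$ be a simple graph in which vertex $v$ has a fixed integer capacity $c_v\ge1$ and incident edge set $E(v)$. Each vertex has a random *profile* $\theta_v$ with finite support $\Theta_v$. Each edge has a random *noise* $\omega_e$ with finite support. All profiles and noises are independent. Edge $e=(u,v)$ has reward $r(e)=r_e(\theta_u,\theta_v,\omega_e)\ge0$ for a given function $r_e$. The offline problem is

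$$\mathbf P:\quad \max_{x\in\{0,1\}^E}\ \sum_{e\in E}x_e\,r(e)\quad\text{s.t.}\quad\sum_{e\in E(v)}x_e\le c_v,\ \ \forall v\in V.\tag{1}$$

A profile of $v$ is *null* if it makes the reward of every edge in $E(v)$ identically zero. An instance is a *no-show instance* if every vertex has at most one non-null profile. The model of Wu et al. without the knapsack is the case $|\Theta_v|=1$ for all $v$.

### 2.2 Online Environment and Competitive Ratio

The decision maker knows the graph, capacities, distributions, and reward functions. The arrival order $\sigma$ is unknown and is fixed before any random draw. Let $N^-_\sigma(v)$ be the set of neighbors of $v$ that arrive before it.

On arrival, $v$ reveals its *signal* $s_v$, which consists of $\theta_v$ and the noises of its edges to $N^-_\sigma(v)$. These edges must then be irrevocably accepted or discarded. Any unused capacity of $v$ remains available to later vertices. Signals of different vertices are independent.

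Let OPT be the optimal value of $\mathbf P$. An algorithm with reward ALG is $\alpha$-competitive on a class of instances if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{OPT}]$ for every instance in the class and every $\sigma$.

## 3 Algorithm Design

OPLA (Alg. 1) has a parameter $\alpha$ and handles each arrival in three phases.

> **Algorithm 1: OPLA.** When $v$ arrives with signal $s$, accept nothing if $\theta_v$ is null. Otherwise:
>
> 1. *Target Preparation.* Compute $y_v^s$ by Eq. (2).
> 2. *List Construction.* Compute $\rho_v$ by Eq. (3). Find a distribution over lists $L$ with $\mathbb E[q^L]=\alpha y^s_v$, and draw $L_v$ from it using fresh randomness.
> 3. *Online Assignment.* Accept the first $c_v$ available pairs of $L_v$, or all of them if there are fewer.

### 3.1 Target Preparation Phase

Following Wu et al., we relax $\mathbf P$ to $x\in[0,1]^E$. Let $x^*$ be an optimal solution of the relaxation, chosen by a fixed rule and equal to zero on edges of zero reward. For $u\in N^-_\sigma(v)$ and $a\in\Theta_u$, define the ***target***

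$$y^s_v(u,a)=\mathbb E\big[x^*_{(u,v)}\mathbf 1\{\theta_u=a\}\ \big|\ s_v=s\big].\tag{2}$$

Let $P_v$ be the set of *pairs* $(u,a)$ with $u\in N^-_\sigma(v)$ and $a$ non-null. The target vanishes outside $P_v$. We write $y^s_v(S)$ for its sum over a set $S$ of pairs.

### 3.2 List Construction Phase

Let $n_u$ be the remaining capacity of $u$ just before $v$ arrives. A pair $(u,a)$ is *realized* if $\theta_u=a$. It is *available* if it is realized and $n_u\ge1$. For $S\subseteq P_v$, let $H_S$ and $A_S$ count the realized and the available pairs in $S$. The ***coverage function*** is

$$\rho_v(S)=\mathbb E[\min(c_v,A_S)].\tag{3}$$

The expectation is over all earlier signals and lists, so $\rho_v$ depends on the order so far but not on the realized history.

A *list* is a sequence $L=(\pi_1,\dots,\pi_\ell)$ of distinct pairs of $P_v$, possibly empty. Its *greedy vector* $q^L$ is zero outside $L$ and satisfies

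$$q^L(\pi_i)=\rho_v(\{\pi_1,\dots,\pi_i\})-\rho_v(\{\pi_1,\dots,\pi_{i-1}\}).\tag{4}$$

The distribution in Step 2 solves a finite linear system, and we choose a solution by a fixed rule. We will show that one exists whenever the following ***coverage inequality*** holds:

$$\rho_v(S)\ge\alpha\,\mathbb E[\min(c_v,H_S)],\qquad\forall S\subseteq P_v.\tag{5}$$

### 3.3 Online Assignment Phase

Accepting the pair $(u,a)$ means accepting the edge $(u,v)$. At most one pair of each neighbor is realized, so no edge is accepted twice. All capacities are respected.

## 4 Competitive Ratio Analysis

We state the results here and prove them in Appendices B and C. Each guarantee for OPLA includes the assertion that Step 2 can always be carried out.

**Theorem 1.** *(OPLA Competitive Ratio on Bipartite Graphs) If $G$ is bipartite, OPLA with $\alpha=1/2$ is $1/2$-competitive. No online algorithm has a larger ratio on bipartite instances.*

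The two sides may interleave arbitrarily, and a vertex may use part of its capacity on arrival and the rest later. One additional vertex can destroy this guarantee.

**Theorem 2.** *(Hardness on General Graphs) There is an instance with unit capacities and no edge noise on which every online algorithm earns less than $0.49997\,\mathbb E[\mathrm{OPT}]$ in expectation, even if it knows $\sigma$. Deleting the last vertex makes its graph bipartite.*

**Theorem 3.** *(OPLA Competitive Ratio on General Graphs) OPLA with $\alpha=0.36$ is $0.36$-competitive on all instances. On no-show instances, OPLA with $\alpha=1/2$ is $1/2$-competitive, and this is optimal.*

A routine reduction restores the knapsack constraint of Wu et al. There, edges have known costs $d(e)\le K$, the total accepted cost must be at most $K$, and $\beta=\sum_e d(e)/K>1$.

**Corollary 1.** *(Knapsack Constraint) Each guarantee $\alpha$ in Theorems 1 and 3 yields the ratio $\alpha/(2\beta)$ on the same class under the knapsack constraint.*

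Even with arbitrary profiles, this gives $0.18/\beta$. Wu et al. obtain approximately $0.159/\beta$ for independent rewards.

Computing Eqs. (2) and (3) exactly may take exponential time. Let $\mu=\min_{v,\,a\in\Theta_v}\Pr\{\theta_v=a\}$, and suppose that the distributions and reward functions are given as rational tables.

**Proposition 1.** *(Sampled Implementation) For each guarantee $\alpha$ in Theorems 1 and 3 and each $\epsilon\in(0,\alpha)$, the ratio $\alpha-\epsilon$ is achievable in time polynomial in the input size, $1/\epsilon$, and $1/\mu$.*

## 5 Conclusion

With profile-dependent rewards and arbitrary fixed capacities, the optimal competitive ratio is $1/2$ on bipartite graphs and on no-show instances. On general instances it is strictly smaller. We have not determined its value, which lies between $0.36$ and $0.49997$.

## A Related Work

### A.1 Online Prophet Matching

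The single-choice prophet inequality has optimal ratio $1/2$ (Krengel and Sucheston 1978). The same ratio holds for one-sided bipartite arrivals (Alaei, Hajiaghayi, and Liaghat 2012; Feldman, Gravin, and Lucier 2015). It also holds for general vertex arrivals (Ezra et al. 2020), with capacities (Wu et al.), and with a single sample per distribution (Kaplan and Naori 2026).

Some of these works allow correlation within an arrival, but all assume independence across arrivals. We take from Ezra et al. and Wu et al. the idea of accepting each edge with a fixed fraction of its offline probability. The normalized remaining capacity $n_u/c_u$ appears in the seesaw probability of Wu et al. We use it only in the analysis.

### A.2 Matching with Types at Both Endpoints

Truong and Wang (2019) obtain $1/4$ for time-varying bipartite arrivals in which supply waits and demand does not. Dickerson et al. (2018) study a similar model with i.i.d. arrivals. For the stationary Poisson model with abandonment (see Collina et al. 2020), Arnosti et al. (2026) obtain the tight ratio $1/2$ using static priority lists. Their policies are the closest to ours in form.

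These models have unit-capacity agents. In OCGMP, vertices have capacities and draw mutually exclusive profiles from their own distributions. Theorem 2 shows that $1/2$ does not carry over to this setting on general graphs.

### A.3 Techniques

Implementing prescribed marginals by random priority orders is standard in auction design (Border 1991; Alaei et al. 2012). Gamlath, Kale, and Svensson (2019) use it for stochastic matching. Lemma 2 is a capacitated form of the alternating-path argument for greedy matching (Karp, Vazirani, and Vazirani 1990; Birnbaum and Mathieu 2008; Huang et al. 2018). Our main new ingredients are Lemma 3 and the instance in Theorem 2.

## B Competitive Ratio Analysis

We first analyze priority lists (Lemmas 1–2) and then prove the coverage inequality (Lemmas 3–4). Appendix B.3 derives the competitive ratios, and Appendix B.4 proves the hardness result.

Fix $\sigma$. A *list policy* is an algorithm that chooses each list $L_v$ using only $s_v$ and fresh randomness, and then applies Step 3. It must choose the empty list when $\theta_v$ is null. Under a list policy, the variables $(\theta_v,L_v)$ are independent across vertices and determine the accepted edges.

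### B.1 Analysis of Priority Lists

**Lemma 1.** *(List Decomposition) Suppose that a list policy is used before $v$ arrives. Let $q\in\mathbb R_{\ge0}^{P_v}$ satisfy $q(S)\le\rho_v(S)$ for all $S\subseteq P_v$. Then some distribution over lists has $\mathbb E[q^L]=q$. A list drawn from it independently of the past accepts each pair $\pi$ with probability $q(\pi)$.*

*Proof.* In every outcome, $S\mapsto\min(c_v,A_S)$ is nondecreasing, submodular, and zero at $\emptyset$. The same therefore holds for $\rho_v$. For such a function, every vertex of the polytope $\{q\ge0:q(S)\le\rho_v(S)\ \forall S\}$ is a greedy vector as in Eq. (4) (Edmonds 1970). This gives the distribution.

Under a fixed list, the number of accepted pairs among the first $i$ is $\min(c_v,A_{\{\pi_1,\dots,\pi_i\}})$. Hence $\pi_i$ is accepted with probability $q^L(\pi_i)$. □

**Lemma 2.** *(Effect of Removing a Vertex) Fix all profiles and lists, a time, and a vertex $u$ that has arrived by then. Let $n$ be the vector of remaining capacities of the arrived vertices. Let $n^j$ be the same vector when $c_u$ is replaced by $j\ge0$ and the lists are unchanged. Then:*

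*(i) $\sum_{w\ne u}|n_w-n^0_w|\le c_u-n_u$.*

*(ii) If $G$ is bipartite, then $n_w\ge n^0_w$ for every $w$ on the side of $u$.*

*Proof.* **Overview:** One extra unit of capacity at $u$ creates a single discrepancy, which may move but never multiplies.

**Detailed Proof:** We claim that at all times after $u$ arrives, $n^{j+1}-n^j$ has exactly one nonzero entry, equal to $\pm1$. We also claim that if $G$ is bipartite, this entry is $+1$ when it lies on the side of $u$ and $-1$ otherwise.

When $u$ arrives, the run with capacity $j+1$ either keeps the extra unit or accepts one more neighbor. Both cases satisfy the claim.

Now let a later vertex $v$ arrive while the discrepancy is at $w$. Call the run with more remaining capacity at $w$ *rich*, and the other *poor*. The runs accept the same neighbors unless $w$ is exhausted in the poor run and accepted in the rich run. In that case $w$ becomes exhausted in both, and the poor run accepts all the other neighbors accepted by the rich run. There are two possibilities.

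- The poor run also accepts the next available neighbor $w'$ on the list. The discrepancy moves to $w'$ with the same sign.
- There is no such neighbor. The discrepancy moves to $v$ with the opposite sign.

In a bipartite graph, $w'$ is on the side of $w$ and $v$ is on the other side. This proves the claim. Summing over $j<c_u$ gives (ii).

For (i), let $m=c_u-n_u$. Up to the given time, the actual run accepts only $m$ edges at $u$, so lowering its capacity to $m$ changes no decision. Thus $n^m_w=n_w$ for all $w\ne u$. Summing the claim over $j<m$ gives (i). □

### B.2 Analysis of the Coverage Function

Consider a list policy just before $v$ arrives. Our hypothesis is the *load condition*

$$\mathbb E[n_u/c_u\mid\theta_u=a]\ge1-\alpha\quad\text{for every arrived }u\text{ and every }a\in\Theta_u.\tag{6}$$

**Lemma 3.** *(Coverage at One Half) Suppose that $G$ is bipartite or that the instance is a no-show instance. For $\alpha=1/2$, condition (6) implies inequality (5).*

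*Proof.* **Overview:** We count each vertex $u$ as $n_u/c_u$ of an available vertex, and we add vertices in decreasing order of capacity. The used capacity of a newly added vertex then pays for its entire effect on those added before it.

**Detailed Proof:** For $S\subseteq P_v$ and an integer $k\ge0$, define

$$Z_S=\sum_{w:\,(w,\theta_w)\in S}\frac{n_w}{c_w},\qquad D_k(S)=\mathbb E[\min(k,Z_S)]-\tfrac12\,\mathbb E[\min(k,H_S)].$$

Since $Z_S\le A_S$, it suffices to show that $D_k(S)\ge0$ for all $k$. We use induction on the number of vertices that occur in $S$. The cases $S=\emptyset$ and $k=0$ are trivial.

Let $k\ge1$, and let $u$ have the smallest capacity among the vertices occurring in $S$. Obtain $T$ from $S$ by deleting all pairs of $u$. Let $J$ be the event $(u,\theta_u)\in S$, and put $p=\Pr\{J\}>0$ and $\xi=n_u/c_u$.

Define $\tau(z)=\min(k,z)-\min(k-1,z)$. This function is nondecreasing and $1$-Lipschitz, with values in $[0,1]$. Since $\xi\in[0,1]$,

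$$\min(k,Z_S)-\min(k,Z_T)=\mathbf 1_J\cdot\min\big(\xi,\,1-\tau(Z_T)\big).\tag{7}$$

Let $Z^0_T$ be $Z_T$ computed with the vector $n^0$ of Lemma 2. It does not depend on $(\theta_u,L_u)$, so it is independent of $J$. Every $w$ occurring in $T$ has $c_w\ge c_u$. Hence Lemma 2(i) gives

$$Z_T\le Z_T^0+\frac{c_u-n_u}{c_u}=Z^0_T+1-\xi.$$

It follows that $1-\tau(Z_T)\ge\xi-\tau(Z^0_T)$. The minimum in Eq. (7) is therefore at least $\xi-\tau(Z^0_T)$. It is also at least $\xi-\tau(Z_T)$, because $\xi\le1$. Condition (6) gives $\mathbb E[\xi\mid J]\ge1/2$, so

$$\mathbb E[\min(k,Z_S)-\min(k,Z_T)]\ge p\Big(\tfrac12-\min\big\{\mathbb E[\tau(Z^0_T)],\ \mathbb E[\tau(Z_T)\mid J]\big\}\Big).\tag{8}$$

We now show that the inner minimum in (8) is at most $\mathbb E[\tau(Z_T)]$.

***Case 1: $G$ is bipartite.*** All vertices occurring in $S$ are neighbors of $v$, so they lie on one side. Lemma 2(ii) gives $Z^0_T\le Z_T$ in every outcome, and $\tau$ is nondecreasing.

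***Case 2: no-show instance.*** Outside $J$, the profile of $u$ is null. Then $u$ accepts nothing and is never accepted, so $Z_T=Z^0_T$. Therefore

$$\mathbb E[\tau(Z_T)]=(1-p)\,\mathbb E[\tau(Z^0_T)]+p\,\mathbb E[\tau(Z_T)\mid J],$$

which is a weighted average of the two terms in the minimum.

In both cases, the left side of (8) is at least $p\big(\frac12-\mathbb E[\tau(Z_T)]\big)$. Since $H_T$ is independent of $J$, we also have

$$\mathbb E[\min(k,H_S)-\min(k,H_T)]=p\big(1-\mathbb E[\tau(H_T)]\big).$$

Combining these two relations gives

$$\begin{aligned}D_k(S)&\ge D_k(T)-p\Big(\mathbb E[\tau(Z_T)]-\tfrac12\mathbb E[\tau(H_T)]\Big)\\&=(1-p)\,D_k(T)+p\,D_{k-1}(T).\end{aligned}$$

This is nonnegative by the induction hypothesis. □

**Lemma 4.** *(Coverage on All Instances) For $\alpha=0.36$, condition (6) implies inequality (5) on every instance.*

*Proof.* Write $k=c_v$, $H=H_S$, $A=A_S$, and $\lambda=\mathbb E[H]$. Then $H$ is a sum of independent Bernoulli variables, and $A\le H$. Since $\mathbf 1\{n_u\ge1\}\ge n_u/c_u$, condition (6) gives $\mathbb E[H-A]\le0.36\lambda$.

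***Case 1: $\lambda\le16k/9$.*** At the nonnegative integers, a concave function lies on or below the line through its values at $0$ and $1$. Replacing a Bernoulli summand by an independent Poisson variable of the same mean therefore cannot increase $\mathbb E[\min(2k,H)]$. Replace every summand, and split the resulting Poisson variable into $k$ independent parts of mean $\lambda/k$. This gives

$$\mathbb E[\min(2k,H)]\ge k\,h(\lambda/k),\qquad h(t)=\mathbb E[\min(2,\mathrm{Poi}(t))]=2-(2+t)e^{-t}.$$

The function $h$ is concave, with $h(0)=0$ and $h(16/9)>1.36$. Hence $k\,h(\lambda/k)\ge0.765\lambda$, and

$$\mathbb E[\min(k,A)]\ge\tfrac12\mathbb E[\min(2k,A)]\ge\tfrac12(0.765-0.36)\lambda=0.2025\lambda.\tag{9}$$

Consequently,

$$\mathbb E[\min(k,H)]\le\mathbb E[\min(k,A)]+0.36\lambda\le\tfrac{25}{9}\,\mathbb E[\min(k,A)],$$

which is inequality (5).

***Case 2: $\lambda>16k/9$.*** Keep each vertex independently with probability $16k/(9\lambda)$, and count only the kept vertices. The thinned counts satisfy the assumptions of Case 1, with $16k/9$ in place of $\lambda$. Thinning can only decrease $A$, so (9) gives

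$$\mathbb E[\min(k,A)]\ge0.2025\cdot\tfrac{16k}{9}=0.36k\ge0.36\,\mathbb E[\min(k,H)].\qquad\square$$

### B.3 Competitive Ratio of the OPLA Algorithm

*Proof of Theorems 1 and 3.* **Overview:** Meeting all earlier targets gives the load condition. The load condition gives coverage, and coverage lets us meet the next target.

**Detailed Proof:** We show by induction over arrivals that Step 2 is feasible and that

$$\Pr\{(u,v)\text{ is accepted},\ \theta_u=a\mid s_v=s\}=\alpha\,y^s_v(u,a)\tag{10}$$

for all $u\in N^-_\sigma(v)$, $a\in\Theta_u$, and $s$. Both sides vanish if $a$ or $\theta_v$ is null.

Assume (10) for all vertices before $v$. Sum it over the earlier endpoint's profile, or average it over the later endpoint's signal. For every decided edge $e$ and either endpoint $u$, this yields

$$\Pr\{e\text{ is accepted}\mid\theta_u\}=\alpha\,\mathbb E[x^*_e\mid\theta_u].$$

Since $\sum_{e\in E(u)}x^*_e\le c_u$, condition (6) holds. Lemma 3 or Lemma 4, as appropriate, now gives inequality (5).

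In every realization and for every $S\subseteq P_v$, feasibility of $x^*$ implies

$$\sum_{(u,a)\in S}x^*_{(u,v)}\mathbf 1\{\theta_u=a\}\le\min(c_v,H_S).$$

The right side is independent of $s_v$. Hence

$$\alpha\,y^s_v(S)\le\alpha\,\mathbb E[\min(c_v,H_S)]\le\rho_v(S).$$

The past is also independent of $s_v$, so Lemma 1 shows that Step 2 is feasible and that (10) holds for $v$.

The reward of $(u,v)$ is a function of $(\theta_u,s_v)$. Eq. (10) therefore gives

$$\mathbb E[\mathrm{ALG}]=\alpha\,\mathbb E\Big[\sum_e x^*_e\,r(e)\Big]\ge\alpha\,\mathbb E[\mathrm{OPT}].$$

For optimality, we use the classical example. A unit-capacity vertex arrives first and is followed by two neighbors. The first edge has reward $1$. The second has reward $1/\epsilon$ with probability $\epsilon$, and $0$ otherwise. This is a bipartite no-show instance with $\mathbb E[\mathrm{ALG}]\le1$ and $\mathbb E[\mathrm{OPT}]=2-\epsilon$. □

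*Proof of Corollary 1.* Pack the edges into $b\ge2$ bins of size $K$ by first fit. Any two bins have total cost above $K$, so $b<2\beta$. Run OPLA on the subgraph formed by a uniformly random bin. This respects the budget, and the subinstance stays in the same class. The offline optimum is at most the sum of the optima of the $b$ subinstances, so the ratio is at least $\alpha/b$. □

### B.4 Hardness on General Graphs

*Proof of Theorem 2.* **Overview:** The last vertex can use either of two adjacent vertices, $z$ and $v$, provided that it has the right profile. The other edges push an online algorithm to leave $z$ and $v$ available together too often.

**Detailed Proof:** All capacities are $1$, and the arrival order is

$$g_0,\ g'_0,\ \dots,\ g_m,\ g'_m,\ z',\ z,\ w,\ v,\ f.$$

Only $z,w,v,f$ have random profiles. Let $\delta=1/150$ and $\epsilon\in(0,1)$.

The profiles of $z,v,f$ are binary. The events $B=\{\theta_z=1\}$, $C=\{\theta_v=1\}$, and $F=\{\theta_f=1\}$ have probabilities $1/2$, $\delta$, and $\epsilon$. The profile of $w$ equals $i$ with probability $\kappa_i$, where $\kappa_0=1/6$ and $\kappa_i=5/(6m)$ for $1\le i\le m$.

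The edges are listed below. Each has reward zero when its condition fails.

| Edge | Reward | Condition |
|---|---|---|
| $(g_i,g'_i)$, $0\le i\le m$ | $\delta\kappa_i/2$ | always |
| $(g_0,z)$ | $\delta\kappa_0$ | $\bar B$ |
| $(g_i,w)$, $0\le i\le m$ | $\delta$ | $\theta_w=i$ |
| $(z',z)$ | $1-\delta$ | $B$ |
| $(w,v)$ | $1$ | $C$ |
| $(z,v)$ | $1$ | $B\cap\bar C$ |
| $(z,f)$ | $1/\epsilon$ | $B\cap F$ |
| $(v,f)$ | $1/\epsilon$ | $C\cap F$ |

Every reward depends only on the profiles of its endpoints. Without $f$, the graph is bipartite, with one side $\{z,w,g'_0,\dots,g'_m\}$.

***Online upper bound.*** We may assume that the algorithm never accepts an edge of zero reward. Let $p(e)$ be the probability that it accepts $e$, and let $W$ be the event that it matches $w$ to some $g_i$.

The edges $(g_i,g'_i)$ are decided before $\theta_z$ is revealed, and $\theta_w$ is independent of everything before $w$. Hence

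$$\begin{aligned}\Pr\{\bar B\cap W\}&\le\sum_i\kappa_i\Pr\{\bar B,\ g_i\text{ is unmatched when }w\text{ arrives}\}\\&=\sum_i\kappa_i\,\frac{1-p(g_i,g'_i)}2-\kappa_0\,p(g_0,z).\end{aligned}$$

Multiplying by $\delta$ shows that the first two rows of the table earn at most $\delta/2-\delta\Pr\{\bar B\cap W\}$ in expectation. The third row earns $\delta\Pr\{W\}$. Together, these three rows earn at most

$$\frac\delta2+\delta\Pr\{B\cap W\}.\tag{11}$$

Next, replace the reward earned at $f$ by its conditional expectation given the past. This is at most $1$. It is zero unless $B$ holds with $z$ unmatched or $C$ holds with $v$ unmatched. The last four rows then earn at most:

- $0$ on $\bar B\cap\bar C$;
- $1$ on $\bar B\cap C$, since $v$ can be used only once;
- $1-\mathbf 1\{(z',z)\text{ is accepted}\}$ on $B\cap\bar C$, since $z$ can be used only once;
- $2-\mathbf 1_W$ on $B\cap C$, since $W$ blocks $(w,v)$.

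The event $C$ is independent of everything before $v$. So these four rows earn in expectation at most

$$\frac\delta2+(1-\delta)\Big(\frac12-p(z',z)\Big)+\delta\big(1-\Pr\{B\cap W\}\big).\tag{12}$$

The remaining edge $(z',z)$ earns $(1-\delta)\,p(z',z)$. Adding this to (11) and (12) gives

$$\mathbb E[\mathrm{ALG}]\le\frac12+\frac{3\delta}2=0.51.$$

***Offline lower bound.*** On $F$, take $(z,f)$ if $B$ holds, and take $(v,f)$ if $\bar B\cap C$ holds. This contributes $(1+\delta)/2$ to the expectation. On $\bar F$, build a matching in three steps:

1. Take $(w,v)$ on $C$, and take $(g_{\theta_w},w)$ on $\bar C$.
2. Take $(z,v)$ on $B\cap\bar C$, and take $(z',z)$ on $B\cap C$.
3. On $\bar B$, take $(g_0,z)$ if $g_0$ is unused. Then, in all cases, take $(g_i,g'_i)$ for every unused $g_i$.

Given $\bar F$, Step 1 earns $\delta+\delta(1-\delta)$ in expectation, and Step 2 earns $\frac{1-\delta}2+\frac{\delta(1-\delta)}2$.

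Step 1 leaves $g_0$ unused with probability at least $5/6$, independently of $B$. It leaves each other $g_i$ unused with probability at least $1-1/m$. So Step 3 earns at least

$$\frac56\cdot\frac{3\delta\kappa_0}4+\Big(1-\frac1m\Big)\frac{5\delta}{12}=\frac{25\delta}{48}-\frac{5\delta}{12m}.$$

As $\epsilon\to0$ and $m\to\infty$, the resulting lower bound on $\mathbb E[\mathrm{OPT}]$ tends to

$$1+3\delta+\frac\delta{48}-\frac{3\delta^2}2=1.020072\ldots$$

Some finite choice of $\epsilon$ and $m$ therefore gives $\mathbb E[\mathrm{OPT}]>1.02007$. Finally, $0.51/1.02007<0.49997$. □

## C OPLA Algorithm Complexity Analysis

*Proof of Proposition 1.* Let $\eta=\epsilon\mu/(14|E|)$, and draw $R$ independent realizations of the instance in advance. For any signal $s$, estimate $y^s_v$ by overwriting the signal of $v$ with $s$ in these realizations and averaging. Call the estimate $\hat y^s_v$. It is computed only when needed.

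When $v$ arrives, simulate the earlier time slots $R$ times with fresh randomness, using the samples already stored for those slots. Store the outcomes, and let $\hat\rho_v(S)$ be the average of $\min(c_v,A_S)$ over them. This function is nondecreasing and submodular. We decompose

$$q=(\alpha\hat y^s_v-4\eta)^+$$

into greedy vectors of $\hat\rho_v$, listing only pairs in the support of $q$. If this is impossible, we use the empty list.

Given an evaluation oracle, one can test membership in a polymatroid and decompose a member into greedy vectors in polynomial time (Grötschel, Lovász, and Schrijver 1988). The total time is thus polynomial in $R$ and the input size.

Conditional on the stored samples, this algorithm is a list policy. Let $\rho_v$ be its true coverage function. The number of triples $(v,s,S)$ is at most exponential in the input size, and all averaged quantities lie in $[0,|V|]$. By Hoeffding's inequality and a union bound, a polynomial $R$ ensures that, with probability at least $1-\epsilon$,

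$$|\hat y^s_v(S)-y^s_v(S)|\le\eta\quad\text{and}\quad|\hat\rho_v(S)-\rho_v(S)|\le\eta\qquad\text{for all }v,s,S.$$

Fix such samples. We show by induction that, given $s_v=s$, each pair $\pi$ is accepted with probability in $[\alpha y^s_v(\pi)-7\eta,\ \alpha y^s_v(\pi)]$.

The upper bounds for earlier vertices imply (6). As in Appendix B.3, we obtain $\alpha y^s_v(S)\le\rho_v(S)$. Every nonempty $S$ in the support of $q$ then satisfies

$$q(S)\le\alpha y^s_v(S)-3\eta\le\hat\rho_v(S),$$

so the decomposition exists. By Eq. (4), the true acceptance probabilities are within $2\eta$ of $q$ on its support, and they are zero elsewhere. This proves the claimed interval.

For an edge $e$ with earlier endpoint $u$, we have

$$\sum_{a\in\Theta_u}\mathbb E[r(e)\mid\theta_u=a]\le\frac{\mathbb E[r(e)]}{\mu}\le\frac{\mathbb E[\mathrm{OPT}]}{\mu}.$$

The total loss in reward is therefore at most $7\eta|E|\,\mathbb E[\mathrm{OPT}]/\mu=\frac\epsilon2\mathbb E[\mathrm{OPT}]$. The ratio is at least $(1-\epsilon)(\alpha-\epsilon/2)\ge\alpha-\epsilon$. □

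## References

Alaei, S.; Fu, H.; Haghpanah, N.; Hartline, J.; and Malekian, A. 2012. Bayesian optimal auctions via multi- to single-agent reduction. In *EC*.

Alaei, S.; Hajiaghayi, M.; and Liaghat, V. 2012. Online prophet-inequality matching with applications to ad allocation. In *EC*.

Arnosti, N.; Niazadeh, R.; Nuti, P.; and Simon, F. 2026. Dynamic matching with abandonment: Optimal guarantees via static priority policies. arXiv:2610.12991.

Birnbaum, B.; and Mathieu, C. 2008. On-line bipartite matching made simple. *SIGACT News*, 39(1).

Border, K. C. 1991. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4).

Collina, N.; Immorlica, N.; Leyton-Brown, K.; Lucier, B.; and Newman, N. 2020. Dynamic weighted matching with heterogeneous arrival and departure rates. arXiv:2012.00689.

Dickerson, J. P.; Sankararaman, K. A.; Srinivasan, A.; and Xu, P. 2018. Assigning tasks to workers based on historical data: Online task assignment with two-sided arrivals. In *AAMAS*.

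Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Ezra, T.; Feldman, M.; Gravin, N.; and Tang, Z. G. 2020. Online stochastic max-weight matching: Prophet inequality for vertex and edge arrival models. In *EC*.

Feldman, M.; Gravin, N.; and Lucier, B. 2015. Combinatorial auctions via posted prices. In *SODA*.

Gamlath, B.; Kale, S.; and Svensson, O. 2019. Beating greedy for stochastic bipartite matching. In *SODA*.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Huang, Z.; Kang, N.; Tang, Z. G.; Wu, X.; Zhang, Y.; and Zhu, X. 2018. How to match when all vertices arrive online. In *STOC*.

Kaplan, H.; and Naori, D. 2026. Optimal single-sample prophet inequalities for matching with vertex arrivals and combinatorial auctions with XOS valuations. arXiv:2612.42074.

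Karp, R. M.; Vazirani, U. V.; and Vazirani, V. V. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

Krengel, U.; and Sucheston, L. 1978. On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*.

Truong, V.-A.; and Wang, X. 2019. Prophet inequality with correlated arrival probabilities, with application to two sided matchings. arXiv:1901.02552.

Wu, R.; Bao, W.; Liang, B.; and Wang, H. Online capacitated general matching with knapsack.
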